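# A SHORT PROOF OF VOGEL'S CONDITIONS FOR MULTIPLY CONSTRAINED MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I,J_1,\dots,J_n$ be twice Fréchet differentiable functions on a real Hilbert space, and let $y$ satisfy the constraints $J_i=0$ and the Lagrange multiplier rule. Suppose that the Hessian of the Lagrangian has finitely many non-positive eigenvalues, counted with multiplicity, and that the rest of its spectrum has a positive lower bound. In this setting Vogel gave two finite dimensional tests for $y$ to be a strong constrained local minimum of $I$. We derive both from one inequality, using only Taylor's formula, the spectral theorem and linear algebra.

## 1. Introduction.

Let $I,J_1,\dots,J_n$ be twice Fréchet differentiable functions on a real Hilbert space $\mathcal H$. Throughout, $y$ is a point at which every $J_i$ vanishes and at which the Lagrangian $L=I+\sum\lambda_iJ_i$ is stationary. Let $A$ be the bounded self-adjoint operator with $L''(y)(h,h)=\langle h,Ah\rangle$. Write $\mathcal C$ for the span of the gradients $\nabla J_i$ at $y$, which need not be independent, and $P$ for the orthogonal projection onto $\mathcal C$. A quadratic form is *strongly positive* on a subspace if it is bounded below there by a positive multiple of $\|x\|^2$.

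Call $h$ *admissible* if $J_i(y+h)=0$ for all $i$. The point $y$ is a *strong constrained local minimum* if $I(y+h)>I(y)$ for all small admissible $h\ne0$. Building on Maddocks [9] and on his own treatment of one constraint [12], Vogel gave two spectral criteria for this [13, Theorems 2.1 and 3.1]. We reprove both, with the same hypotheses and numbering, and with the conclusion in the quantitative form

$$I(y+h)\ge I(y)+c\|h\|^2\quad\text{for some }c>0\text{ and all small admissible }h.\tag{1.1}$$

The earlier arguments known to us have three stages: positivity of $A$ on $\mathcal C^\perp$, an improvement to strong positivity, and a passage to the nonlinear problem. The first stage is covered by the index formulas of [9], [7] and [11]. For the second, Vogel uses a lemma on the distance between subspaces (three times in all) and a lemma on closed images. For the third he quotes a sufficiency theorem from [1]. The second stage can also be carried out by weak compactness [5]. In a closely related stability problem, De Bièvre and Rota Nodari [3] use the essential spectrum of a compression of $A$. When $A\ge0$, Gräser [4] uses the angle between the kernel and the constraint space.

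Two observations replace the three stages by a single estimate. First, Vogel splits a tangent vector as $x=v+z$ with $\langle x,Ax\rangle=\langle v,Av\rangle-\langle z,Az\rangle$, and then discards the last term. If it is kept, the right side controls both $v$ and $z$, so no distance between subspaces has to be estimated. The same computation then applies directly to an admissible $h$. Second, *subtracting* a small multiple of $P$ from $A$ turns the kernel into negative directions, so the kernel needs no estimate of its own.

The splitting and the identity are thus taken from [13]. Using such a difference to control both components is familiar from Lazer's lemma [8] and from indefinite inner product spaces [2]. It is also standard to treat admissible increments as nearly tangent vectors [10], and to *add* a large penalty term to the Lagrangian [6]. Our contribution is the shortened argument, including the small penalty of the opposite sign.

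We shall use three elementary facts.

**(a)** As $h\to0$ through admissible vectors,

$$2\big(I(y+h)-I(y)\big)=\langle h,Ah\rangle+o(\|h\|^2),\qquad \|Ph\|=o(\|h\|).$$

The first relation is Taylor's formula for $L$, which equals $I$ on the constraint set. The second holds because $0=J_i(y+h)=\langle\nabla J_i,h\rangle+o(\|h\|)$, and each vector of an orthonormal basis of $\mathcal C$ is a linear combination of the $\nabla J_i$.

**(b)** If the spectrum $\sigma(A)$ meets $(-\infty,\epsilon)$ in just $m$ eigenvalues, counted with multiplicity, then $\langle v,Av\rangle\ge\epsilon\|v\|^2$ on a subspace $V$ of codimension $m$. By the spectral theorem, the orthogonal complement of their eigenvectors is such a subspace.

**(c)** If a matrix $M=(\langle x_i,Ax_j\rangle)$ has at least $k$ negative eigenvalues, then $A$ is negative definite on a $k$-dimensional subspace of the span of the $x_i$. Indeed, $\langle x,Ax\rangle=a^tMa$ for $x=\sum a_ix_i$. This is negative definite on a $k$-dimensional space of vectors $a$, on which $a\mapsto x$ is therefore injective.

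## 2. Counting non-positive eigenvalues.

The following lemma contains the estimate behind both theorems. In this section it is used with $t=0$.

**Lemma 2.1.** *Let $t\ge0$, $T=A-tP$ and $q(x)=\langle x,Tx\rangle$. Suppose that $q$ is strongly positive on a subspace $V$ of finite codimension $m$, and negative definite on an $m$-dimensional subspace $Z$ with $AZ\subseteq\mathcal C$. Then (1.1) holds.*

*Proof.* Since $Z$ is finite dimensional, there is a $\mu>0$ with $q(v)\ge\mu\|v\|^2$ on $V$ and $-q(z)\ge\mu\|z\|^2$ on $Z$. In particular $V\cap Z=\{0\}$, so $\mathcal H=V\oplus Z$ by counting dimensions. Write $h=v+z$ accordingly, and put $r=\|v\|+\|z\|\ge\|h\|$. Expanding $q(v)=q(h-z)$ and using $Tz\in\mathcal C$, we get

$$q(h)=q(v)-q(z)+2\langle Ph,Tz\rangle\ \ge\ \frac\mu2\,r^2-2\|T\|\,\|Ph\|\,r.\tag{2.1}$$

Now let $h\to0$ through admissible vectors. Since $\langle h,Ah\rangle\ge q(h)$ and $\|h\|\le r$, fact (a) and (2.1) give

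$$2\big(I(y+h)-I(y)\big)\ge\Big(\frac\mu2-o(1)\Big)r^2.$$

For small $h$ the right side is at least $\frac\mu4\|h\|^2$. □

Under the spectral hypothesis of the next theorem, $A$ is invertible on $(\ker A)^\perp$. We may therefore write $\nabla J_i=A\eta_i+\beta_i$ with $\eta_i\perp\ker A$ and $\beta_i\in\ker A$. Let $B$ be the $n\times n$ matrix $(\langle\eta_i,A\eta_j\rangle)$.

**Theorem 2.1** (Vogel). *Let $y$ and $A$ be as in Section 1. Assume that, for some $\epsilon>0$, the part of $\sigma(A)$ below $\epsilon$ consists of $k$ non-positive eigenvalues, counted with multiplicity. If $B$ has at least $k$ negative eigenvalues, then (1.1) holds. In particular, $y$ is a strong constrained local minimum of $I$.*

*Proof.* By (c), $A$ is negative definite on a $k$-dimensional subspace $Z$ of the span of the $\eta_i$. This forces all $k$ of the non-positive eigenvalues of $A$ to be negative. Otherwise some non-zero $z\in Z$ would be orthogonal to all eigenvectors with negative eigenvalue, giving $\langle z,Az\rangle\ge0$. Hence $\ker A=\{0\}$, so $A\eta_i=\nabla J_i$ and $AZ\subseteq\mathcal C$. Apply Lemma 2.1 with $t=0$ and with $V$ from (b). □

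## 3. Counting negative eigenvalues.

The second criterion allows $A$ to have a kernel. Let $\mathcal R(A)$ be the range of $A$, and choose $\xi_1,\dots,\xi_l$ so that the vectors $A\xi_i$ span $\mathcal R(A)\cap\mathcal C$. Let $E$ be the $l\times l$ matrix $(\langle\xi_i,A\xi_j\rangle)$.

**Theorem 3.1** (Vogel). *Let $y$ and $A$ be as in Section 1. Assume that the negative part of $\sigma(A)$ consists of $k$ eigenvalues, counted with multiplicity, and that $\sigma(A)\cap(0,\epsilon)$ is empty for some $\epsilon>0$. If $\ker A\cap\mathcal C^\perp=\{0\}$ and $E$ has at least $k$ negative eigenvalues, then (1.1) holds. In particular, $y$ is a strong constrained local minimum of $I$.*

*Proof.* By hypothesis $P$ is injective on $\ker A$, so $m=k+\dim\ker A$ is finite. Take $t=\epsilon/2$ in Lemma 2.1. By (b), $q(v)\ge\frac\epsilon2\|v\|^2$ on a subspace $V$ of codimension $m$.

By (c), $A$ is negative definite on a $k$-dimensional subspace $W$ of the span of the $\xi_i$. Then $W\cap\ker A=\{0\}$, so $Z=W\oplus\ker A$ has dimension $m$, and $AZ=AW\subseteq\mathcal C$. For $w\in W$ and $u\in\ker A$,

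$$q(w+u)=\langle w,Aw\rangle-\frac\epsilon2\|P(w+u)\|^2.$$

This is negative if $w\ne0$. It is also negative if $w=0$ and $u\ne0$, since then $Pu\ne0$. Thus $q$ is negative definite on $Z$, and Lemma 2.1 applies. □

**Note.** Inequality (2.1) holds for every $h\in\mathcal H$. When $Ph=0$ it gives $\langle h,Ah\rangle\ge\frac\mu2\|h\|^2$, so we also recover the strong positivity on $\mathcal C^\perp$ that is established in the course of the proofs in [13]. In addition, the proof of Theorem 2.1 shows that its hypotheses exclude a singular $A$, a possibility left open in [13]. That theorem is therefore the case $\ker A=\{0\}$ of Theorem 3.1.
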